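# Can LeJEPA Tell That It Has Learned a World Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

LeJEPA recovers the latents of a Gaussian world at its global optimum, and approximately near it. A learner cannot check this condition, because the optimal loss depends on the unknown world. We ask whether recovery can be certified from the embeddings alone. The training losses cannot do it: an exactly Gaussian encoder can match a perfect one at every time lag, to any precision, while every probe for the latents fails. One further scalar suffices, namely the inner product of the forward and backward prediction errors. If its mean and variance are within $\varepsilon$ of their Ornstein–Uhlenbeck values, the mean squared recovery error per coordinate is $O(\varepsilon)$. The constant depends neither on the dimension nor on the true time scale, and the encoder need not be optimal, injective or continuous. In regular Langevin worlds, the same statistic also certifies that the latents are nearly Gaussian. For an encoder with $M$ outputs in a Gaussian world with $N\ge M$ latents, the certificate is uniformly valid exactly when $M/N$ is bounded below. The proofs rest on a dimension-free rigidity property of approximate Riemannian submersions.

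## 1 Introduction

Self-supervised learning is meant for settings in which nobody can supply the latent variables. LeJEPA [2] learns without them by aligning the embeddings of related views while a regularizer, SIGReg, keeps the embeddings Gaussian. Klindt, LeCun and Balestriero [1] proved that in a Gaussian world the optimum is a rotation of the true latents. They also bounded the recovery error by the excess of the alignment loss over its optimal value $2(1-\rho)N$.

That value contains the true autocorrelation $\rho$, which the learner does not know. An observed autocorrelation of $0.9$ may come from a perfect encoder in a world with $\rho=0.9$, or from a useless encoder in a much slower world. The Gaussian assumption raises a second difficulty, and [1] lists among its limitations that it cannot be decided from observations. This leads to our question: *can a learner that sees only its own embeddings verify that they are a linear image of the world?*

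It can, if it looks at three frames and is not much narrower than the world. Predict both the next and the previous embedding from the current one. In a true Gaussian world the two errors are independent isotropic vectors. We show that only a nearly linear encoder can reproduce the mean and variance of their inner product.

**Contributions.** We first show that SIGReg, alignment losses and predictor losses do not certify recovery (Thm. 1). We then give an observable defect $\varepsilon$ that does. At matched dimension it certifies both linear identifiability and the Gaussianity of the world, without assuming independent latents (Thm. 2). In Gaussian worlds it bounds the error at the optimal linear rate, with a constant polynomial in $N/M$ (Thm. 3). A polynomial dependence on $N/M$ is necessary (Thm. 4). To our knowledge, these are the first dimension-free recovery bounds for JEPAs in terms of a quantity that needs neither the latents nor the optimal loss.

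## 2 Related Work

**Identifiability of JEPAs.** The spectral analysis in [1] is close to the theory of slow feature analysis [6]. Nicollier et al. [3] extend it to manifolds. Their approximate guarantee also uses the excess loss and the true spectrum. Zheng et al. [5] pass from linear recovery to recovery of individual latents.

The closest result is due to Wang and Gao [4]. In a Gaussian world, possibly with unequal rates, they show that an information-preserving encoder is linear if consecutive embeddings are exactly jointly Gaussian. Their approximate version involves the deficit of a linear readout, which needs the latents. We bound the recovery error itself by an observable quantity and do not assume that information is preserved. We do not treat unequal rates.

**Diagnostics for Diffusions.** The mean of our statistic is a Chapman–Kolmogorov defect, of the kind used to validate Markov models [8]. Its variance probes a conditional covariance, which Singer and Coifman [7] used to read off a Jacobian. Eigenfunctions whose gradients have nearly constant length are known to be nearly Gaussian in law [9, 10]. That conclusion does not make them linear, as Thm. 4 illustrates. The construction in Thm. 1 is a form of Berry's random waves [11].

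**Rigidity.** The estimate of Friesecke, James and Müller [12] says that a map whose Jacobian is close to the rotation group is close to a rigid motion. Buchholz and Schölkopf [13] apply such rigidity to representation learning. That estimate assumes an orientation, and its constant depends on the domain. We need a statement uniform in the dimension, with no orientation and with rectangular Jacobians. Its exact skeleton, O'Neill's formula followed by a Riccati equation, is classical [14, 15]. The positivity step in our Lemma 4 is modelled on Bourgain's argument about differences of large Fourier frequencies [16, §4.6].

## 3 The World, the Learner and the Test

### 3.1 The World

> **Assumptions (World).**
>
> (i) **Diffusion.** The latents follow the stationary diffusion $dZ=-\nabla V(Z)\,dt+\sqrt2\,dB$ on $\mathbb R^N$, with smooth density $p\propto e^{-V}$ and mean zero.
>
> (ii) **Regularity.** Both $\beta=\sup|\nabla^2V|_{\rm op}$ and the Poincaré constant $C_P$ of $p$ are finite. We call $\chi=\beta C_P$ the *condition number*.
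>
> (iii) **Frames.** The frames are $z_k=Z_{kt_*}$, $k\in\mathbb Z$, for an unknown lag $t_*>0$.

Here $C_P$ is the least constant with $\operatorname{Var}_p\varphi\le C_P\,\mathbb E|\nabla\varphi|^2$ for all $\varphi$. Rescaling the latents leaves $\chi$ unchanged, so a bound on $\chi$ says nothing about the time scale.

The *Gaussian world* of [1] is the case $V=|z|^2/2$. It has $\chi=1$ and transitions $z_{k+1}=\rho z_k+\sqrt{1-\rho^2}\,\xi_k$, where $\rho=e^{-t_*}$ and the $\xi_k$ are independent standard Gaussians.

### 3.2 The Learner

Composing the unknown observation map with the trained network gives a measurable map $h:\mathbb R^N\to\mathbb R^M$, which we call the encoder. We assume only the normalization
$$\mathbb E\,h(z)=0,\qquad \mathbb E|h(z)|^2=M,$$
which LeJEPA's constraint $h(z)\sim\mathcal N(0,I_M)$ implies. The learner sees the embeddings $y_k=h(z_k)$ and their autocorrelation
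$$\lambda=\mathbb E\langle y_0,y_1\rangle/M\in(0,1).$$
In the positive results we fix $\lambda_0>0$ and assume $\lambda\ge\lambda_0$, which the learner can check.

### 3.3 The Test

Define the forward and backward residuals and their inner product,
$$r_\pm=y_{\pm1}-\lambda y_0,\qquad S=\langle r_+,r_-\rangle .$$
The *defect* of the encoder is
$$\varepsilon=\varepsilon_1+\max(\varepsilon_2,0),\qquad 
\varepsilon_1=\frac{\mathbb E S}{M(1-\lambda)^2},\qquad 
\varepsilon_2=\frac{\operatorname{Var}S}{M(1-\lambda^2)^2}-1. \tag{1}$$
If the world is Gaussian and $h(z)=Qz$ with $QQ^\top=I_M$, the residuals are independent $\mathcal N(0,(1-\lambda^2)I_M)$ vectors, and $\varepsilon=0$.

## 4 What the Residuals Measure

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|F\|=(\mathbb E|F|^2)^{1/2}$. Let $Th(z)=\mathbb E[y_1\mid z_0=z]$ and $\Sigma(z)=\operatorname{Cov}(y_1\mid z_0=z)$. Both condition on the hidden state, yet the defect controls them.

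**Lemma 1.** *We have*
$$\|Th-\lambda h\|^2=\varepsilon_1(1-\lambda)^2M,\qquad \Big\|\frac{\Sigma}{1-\lambda^2}-I_M\Big\|^2\le2\varepsilon M .$$

*Proof.* The diffusion is reversible. Given $z_0$, the residuals are therefore independent, each with mean $\mu=Th-\lambda h$ and covariance $\Sigma$. Hence
$$\mathbb ES=\|\mu\|^2,\qquad \operatorname{Var}S=\mathbb E\operatorname{tr}\Sigma^2+2\,\mathbb E\,\mu^\top\Sigma\mu+\operatorname{Var}|\mu|^2. \tag{2}$$
Also $\mathbb E\operatorname{tr}\Sigma=(1-\lambda^2)M-\|\mu\|^2$. Expanding the second square in the lemma bounds it by $(\varepsilon_2+2\varepsilon_1)M$. ∎

**The Mean: An Eigenfunction.** A small $\varepsilon_1$ says that $h$ is nearly an eigenfunction of $T$. In a Gaussian world, Hermite polynomials of any one degree have this property.

**The Variance: A Submersion.** At short lags, $\Sigma$ is roughly proportional to $\nabla h\,\nabla h^\top$. A small $\varepsilon_2$ thus suggests that, up to scale, the Jacobian has nearly orthonormal rows. Such a map is an approximate Riemannian submersion. Folded maps have this property.

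**Why Dimension Matters.** We must show that only nearly linear maps have both properties. Lemma 1 gives them only on average over coordinates. A small fraction of directions can behave arbitrarily, and these directions can change from point to point. The proofs show that they cannot bend the remaining ones.

## 5 Theory

### 5.1 The Training Losses Do Not Certify Recovery

> **Theorem 1 (Counterfeit Losses).** Let $N\ge2$, $M\ge1$, $\lambda_*\in(0,1)$ and $\eta>0$. There are a Gaussian world and an encoder with $h(z)\sim\mathcal N(0,I_M)$ such that
> $$\|T^kh-\lambda_*^kh\|\le\eta\quad\text{for all }k\ge1,\qquad\text{and}\qquad \mathbb E[z\mid h(z)]=0 .$$

**Proof Sketch.** In a slow world, fast cosine waves of a common wavelength are approximate eigenfunctions. A sum of many of them is nearly Gaussian. A small even correction makes it exactly Gaussian. (Proof in App. A.)

**Interpretation.** Take $M=N$. The encoder meets the SIGReg target exactly. At every lag, its alignment loss and its best predictor's loss are arbitrarily close to those of a perfect encoder in the world with $\rho=\lambda_*$. Yet no probe, linear or not, predicts $z$ better in mean square than a constant.

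### 5.2 Three Frames Certify the Encoder and the World

> **Theorem 2 (Certificate at Matched Dimension).** There is an absolute constant $\theta>0$, and there are $C,\varepsilon_0>0$ depending only on $\lambda_0$ and an upper bound for $\chi$, with the following property. In any world of Sec. 3.1, if $M=N$ and $\varepsilon\le\varepsilon_0$, then for some $s>0$ and $Q\in O(N)$,
> $$\mathbb E|h(z)-sQz|^2+\mathrm{KL}\big(\mathrm{law}(sz)\,\big\|\,\mathcal N(0,I_N)\big)\le C\varepsilon^{\theta}N .$$

**Proof Sketch.** We replace the Jacobian by a nearby matrix field $J$ whose derivatives are bounded in operator norm and for which $JJ^\top$ is close to $I$. Since $J$ is square, $J^\top J$ is also close to $I$. Differentiating this relation shows that the Hessian of a smoothed encoder is small. The eigenfunction equation then forces the drift $\nabla V$ to be nearly linear. (Proof in Apps. B and C.)

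**Interpretation.** Gaussianity and independence of the latents are hypotheses of the forward theorem in [1]. Here they are conclusions, up to a small relative entropy per coordinate.

### 5.3 Narrow Encoders and the Optimal Rate

> **Theorem 3 (Certificate at Proportional Width).** There are an absolute constant $q$ and a constant $C=C(\lambda_0)$ with the following property. In any Gaussian world, for any encoder with $M\le N$, there is an $M\times N$ matrix $Q$ with $QQ^\top=I_M$ such that
> $$\frac1M\,\mathbb E|h(z)-Qz|^2+\Big(\frac{\rho-\lambda}{1-\lambda}\Big)^2\le C\Big(\frac NM\Big)^{q}\varepsilon .$$

**Proof Sketch.** For $M<N$ the level sets of the encoder can twist and bend. A twist would give $N$ antisymmetric matrices that approximately satisfy O'Neill's identity for a flat base. A sixth-order trace inequality shows that such matrices are small. Without twist, the Hessians approximately commute and obey a Riccati equation. Together with the eigenfunction equation, this makes them small too. The eigenvalue of $h$ must then be that of the linear functions, and the spectral gap gives the linear rate. (Proof in App. D.)

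**Interpretation.** For $M=N$ the error per coordinate is at most $C\varepsilon$. This is a counterpart of the approximate identifiability theorem of [1] whose right-hand side can be measured. It also certifies that the observed autocorrelation is close to the true one.

### 5.4 Converse: Width Is Necessary

> **Theorem 4 (Counterfeit Worlds).** Fix $\lambda_*\in(0,1)$ and take the Gaussian world with $\rho=\sqrt{\lambda_*}$. Let $M\le N$.
>
> (a) Some encoder has $\operatorname{Cov}h(z)=I_M$, $\lambda=\lambda_*$, $\varepsilon\le4M/N$ and $\mathbb E[z\mid h(z)]=0$.
>
> (b) There are encoders with $h(z)\sim\mathcal N(0,I_M)$ and $\mathbb E[z\mid h(z)]=0$ for which $\lambda\to\lambda_*$ and $\varepsilon\to0$ as $M/N\to0$. For fixed $M$, their embedded trajectories converge in finite-dimensional distributions to the $M$-dimensional Gaussian world with autocorrelation $\lambda_*$.

**Proof Sketch.** Let each output be the standardized squared norm of a block of latents. (Proof in App. E.)

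**Interpretation.** Consider any sequence of dimensions $M\le N$. By Thms. 3 and 4, a vanishing defect forces linear recovery in all Gaussian worlds *if and only if* $\liminf M/N>0$.

## 6 Examples

The following values are for Gaussian worlds and are computed in App. E.

| Encoder | $\varepsilon_1$ | $\varepsilon_2$ | Error per coordinate |
|---|---|---|---|
| $Qz$ | $0$ | $0$ | $0$ |
| $Qz$ plus an $\eta$-Lipschitz map | $O_\rho(\eta^2)$ | $\le O_\rho(\eta)$ | $\le\eta^2$ |
| $h_a=\sqrt{1-\eta^2}\,z_a+\eta(z_a^2-1)/\sqrt2$ | $O_\rho(\eta^2)$ | $\le O_\rho(\eta^2)$ | $\ge\eta^2$ |
| $h_a=\sqrt2\cos(Rz_a)$, $R\to\infty$ at fixed $\lambda$ | $0$ | $\lambda^4/2$ | $2$ |
| Squared norms of blocks of size $k$ | $0$ | $8\lambda^2/(k(1+\lambda)^2)$ | $2$ |

The second row shows that mildly distorted encoders pass the test in every dimension. The third shows that the linear rate in Thm. 3 is optimal. The fourth shows that a lower bound on $\lambda$ is needed.

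## 7 Limitations

**Constants and samples.** The results concern population quantities. We have not optimized $C$, $\theta$ or $q$, so they do not yet give a practical numerical threshold. Thm. 4 shows only that $q\ge1$. We report no experiments.

**What is still assumed.** The noise is isotropic, the dynamics are reversible, and the learner needs information about $N$. The certificate is one-sided: a large defect does not say whether the encoder or the world is at fault. Narrow encoders in non-Gaussian worlds, and a version for unequal rates, remain open.

## 8 Discussion

**Practical Implications.** The defect is computed from triples of frames with a frozen encoder, however that encoder was trained. At proportional width, a small value supplies approximate linear identifiability, the starting point of methods such as [5].

**Width and Gaussianity.** An embedding that looks like a Gaussian world has two possible explanations. It may copy the latents, or it may average many nonlinear features until the central limit theorem applies. Our results show that the second explanation requires many latents per output. When the world is not large enough for that, the appearance is reliable.

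---

## Appendix Overview

| | Contents |
|---|---|
| A | Proof of Thm. 1 |
| B | From the defect to a bounded Jacobian |
| C | Proof of Thm. 2 |
| D | Proof of Thm. 3 |
| E | Proof of Thm. 4 and the examples |

## A Proof of Theorem 1 (Counterfeit Losses)

**Step 1: Waves are approximate eigenfunctions.** Since $N\ge2$, the unit sphere is uncountable. So we can choose unit vectors $\omega_{aj}$, $a\le M$, $j\le n$, that are linearly independent over $\mathbb Q$. Put
$$g_a(z)=\sqrt{2/n}\,\sum_{j=1}^n\cos(R\langle\omega_{aj},z\rangle),\qquad \rho=\lambda_*^{1/R^2}.$$
For a unit vector $\omega$,
$$T\cos(R\langle\omega,z\rangle)=e^{-R^2(1-\rho^2)/2}\cos(R\rho\langle\omega,z\rangle). \tag{3}$$
As $R\to\infty$, the prefactor tends to $\lambda_*$ and $R(1-\rho)\to0$. Hence $\|Tg-\lambda_*g\|\to0$ for fixed $n$.

**Step 2: Their sum is nearly Gaussian.** For integers $m_{aj}$, not all zero,
$$\mathbb E\exp\Big(iR\Big\langle\sum m_{aj}\omega_{aj},z\Big\rangle\Big)=\exp\Big(-\tfrac12R^2\Big|\sum m_{aj}\omega_{aj}\Big|^2\Big)\to0 .$$
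So the phases converge in law, modulo $2\pi$, to independent uniform variables. Fix $\eta'>0$. By the central limit theorem and convergence of second moments, we can choose $n$ and then $R$ so that
$$W_2\big(\mathrm{law}(g),\mathcal N(0,I_M)\big)<\eta',\qquad \|Tg-\lambda_*g\|<\eta' .$$

**Step 3: An even correction.** Let $\bar g$ be a finitely valued function of $g$ with $\|g-\bar g\|<\eta'$. Couple its law to $\mathcal N(0,I_M)$ at $L^2$ distance less than $2\eta'$. On each level set of $\bar g$ of positive probability, $|z|$ has an atomless law. It can therefore be mapped measurably to the conditional law of the Gaussian vector under the coupling. This defines an even map $h$ with $h(z)\sim\mathcal N(0,I_M)$ and $\|h-g\|<3\eta'$.

The spectrum of $T$ lies in $[0,1]$, so $\|Th-\lambda_*h\|\le4\eta'$. Telescoping gives $\|T^kh-\lambda_*^kh\|\le4\eta'/(1-\lambda_*)$ for every $k$, which is at most $\eta$ for small $\eta'$. Since $h$ is even and $z$ is symmetric, $\mathbb E[z\mid h(z)]=0$. ∎

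## B From the Defect to a Bounded Jacobian

This appendix applies to all worlds of Sec. 3.1 and all $M,N$.

### B.1 Setup and Notation

Assume $\varepsilon\le1$. Constants $C$ depend only on $\lambda_0$ and an upper bound for $\chi$, and exponents $\theta>0$ are absolute. Both may change from line to line. For tensor fields,
$$F\approx G\quad\text{means}\quad\|F-G\|\le C\varepsilon^\theta\sqrt M .$$
Every free index is summed in this norm. We write $|\cdot|_{\rm tr}$ for the trace norm.

Let $\tau=-\log\lambda\le C$ and $s=\sqrt{\tau/t_*}$, and use the coordinates $x=sz$. The process $sZ_{t/s^2}$ is again a diffusion as in Sec. 3.1. It has the same $\chi$, and its frames are now $\tau$ apart. From here on, $V,p,\beta,C_P$ and all derivatives refer to these coordinates.

Put $L=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{tL}$, acting entrywise, so that $T=P_\tau$. Since $h$ is centred, $\lambda\le e^{-\tau/C_P}$. Thus $C_P\ge1$ and $\beta\le\chi$. Note also that $\tau/C\le1-\lambda^2\le2\tau$.

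We use the following standard facts [17, Chs. 3 and 4]. The operator $L$ is essentially self-adjoint on $C_c^\infty$ in $L^2(p)$. So $\varphi$ is in its domain whenever $\varphi$ and the distribution $L\varphi$ are in $L^2(p)$. On the domain, Bochner's identity reads
$$\|L\varphi\|^2=\|\nabla^2\varphi\|^2+\mathbb E\,\nabla^2V(\nabla\varphi,\nabla\varphi). \tag{4}$$
For $\varphi\in L^2(p)$,
$$P_t(\varphi^2)-(P_t\varphi)^2=2\int_0^tP_{t'}|\nabla P_{t-t'}\varphi|^2\,dt', \tag{5}$$
$$|\nabla P_t\varphi|^2\le\Big(\beta+\frac1{2t}\Big)\big(P_t(\varphi^2)-(P_t\varphi)^2\big). \tag{6}$$
The last is the reverse local Poincaré inequality under $\nabla^2V\succeq-\beta I$ [17, Thm. 4.7.2], combined with $\beta/(1-e^{-2\beta t})\le\beta+1/(2t)$.

### B.2 The Encoder Is Nearly Band-Limited

Let $f$ be the spectral projection of $h$ onto the part of the spectrum of $-L$ in $[\frac12,\frac32]$, and let $u=h-f$. For vector-valued $\varphi$ write $\Sigma[\varphi]=P_\tau(\varphi\varphi^\top)-P_\tau\varphi\,P_\tau\varphi^\top$. Put $\bar\Sigma=\Sigma[f]/(1-\lambda^2)$.

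**Lemma 2.** *We have*
$$\|u\|^2+\|(L+1)f\|^2+\tau^{-1}\mathbb E\operatorname{tr}\Sigma[u]\le C\varepsilon M, \tag{7}$$
$$\mathbb E|\bar\Sigma-I_M|_{\rm tr}\le C\sqrt\varepsilon\,M. \tag{8}$$
*Moreover $\nabla(L+1)f\approx0$, and $\nabla P_tf\approx e^{-t}\nabla f$ uniformly in $t\ge0$.*

*Proof.* Let $m(\ell)=\min(|\ell-1|,1/\tau)$. Then $|e^{-\tau\ell}-e^{-\tau}|\ge\frac12\lambda_0\tau\,m(\ell)$ and $1-\lambda\le\tau$. Lemma 1 gives $\|m(-L)h\|^2\le C\varepsilon M$.

On the band, $|\ell-1|\le Cm(\ell)$. Off the band, $m(\ell)\ge1/C$ and $\ell\le3|\ell-1|$, so
$$\frac{1-e^{-2\tau\ell}}{\tau}\le\min(2\ell,1/\tau)\le6m(\ell)\le Cm(\ell)^2 .$$
Since $\mathbb E\operatorname{tr}\Sigma[u]=\|u\|^2-\|P_\tau u\|^2$, this proves (7).

The identity $|vw^\top|_{\rm tr}=|v||w|$ and Cauchy–Schwarz give
$$\mathbb E\big|\Sigma[h]-\Sigma[f]\big|_{\rm tr}\le\mathbb E\operatorname{tr}\Sigma[u]+2\big(\mathbb E\operatorname{tr}\Sigma[u]\;\mathbb E\operatorname{tr}\Sigma[f]\big)^{1/2}\le C\tau\sqrt\varepsilon\,M,$$
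where we used $\mathbb E\operatorname{tr}\Sigma[f]\le3\tau M$. Now (8) follows from Lemma 1 and $|X|_{\rm tr}\le\sqrt M|X|$.

The last two claims hold because, on the band, $\|\nabla\varphi\|^2\le\frac32\|\varphi\|^2$ and $|e^{-t\ell}-e^{-t}|\le|\ell-1|$. ∎

### B.3 A Bounded Substitute for the Jacobian

**Lemma 3.** *There is an $M\times N$ matrix field $J$, with entries in the domain of $L$, such that almost everywhere*
$$|J|_{\rm op}+|LJ|_{\rm op}+\Big|\sum_k\partial_kJ\,\partial_kJ^\top\Big|_{\rm op}+\Big|\sum_k\partial_kJ^\top\partial_kJ\Big|_{\rm op}\le C, \tag{9}$$
*and*
$$J\approx\nabla f,\qquad\nabla J\approx\nabla^2f,\qquad JJ^\top\approx I_M. \tag{10}$$

*Proof.* **Step 1: Truncation.** Let $G=\nabla P_\tau f$. Applying (6) to each $\langle v,f\rangle$ gives $GG^\top\preceq C_1\bar\Sigma$ with $C_1=\beta+1$. Cap the singular values of $G$ at $\sqrt{C_1}$ and call the result $\lambda U$. If $\sigma_j$ are the eigenvalues of $\bar\Sigma$, monotonicity of eigenvalues gives
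$$|G-\lambda U|^2\le C_1\sum_j(\sqrt{\sigma_j}-1)_+^2\le C_1|\bar\Sigma-I|_{\rm tr}.$$
By Lemma 2, $U\approx\nabla f$. By construction, $|U|_{\rm op}\le C$.

**Step 2: Smoothing.** The commutation rule $\nabla Lf=L\nabla f-\nabla f\,\nabla^2V$ gives
$$(1-L)\nabla f=\nabla f\,(2I-\nabla^2V)-\nabla(L+1)f .$$
In particular the entries of $\nabla f$ lie in the domain of $L$. Define
$$U'=U(2I-\nabla^2V),\qquad J=(1-L)^{-1}U'=\int_0^\infty e^{-t}P_tU'\,dt .$$
Then $(1-L)(J-\nabla f)\approx0$. Since $\|\varphi\|^2+\|\nabla\varphi\|^2\le\|(1-L)\varphi\|^2$, the first two claims in (10) follow.

Both $J$ and $LJ=J-U'$ are bounded in operator norm. For a unit vector $v$, summing (6) over the components of $U'v$ gives $|\nabla P_t(U'v)|\le C(1+t^{-1/2})$. This is integrable against $e^{-t}$. The same holds for $U'^\top$, which proves (9).

**Step 3: The rows are nearly orthonormal.** Put $F=JJ^\top-I$. By (9), $|F|_{\rm op}\le C$ and $\|F\|+\|\nabla F\|\le C\sqrt M$. Define
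$$w(t)=\frac{2e^{-2(\tau-t)}}{1-\lambda^2},\qquad \bar P=\int_0^\tau w(t)P_t\,dt,\qquad G_t=e^{\tau-t}\nabla P_{\tau-t}f .$$
The function $w$ is a probability density on $[0,\tau]$, and $w\ge\lambda_0^2/\tau$. By (5), $\bar\Sigma=\int_0^\tau w(t)P_t(G_tG_t^\top)\,dt$.

We have $G_t\approx J$ uniformly in $t$, and $|XX^\top-YY^\top|_{\rm tr}\le|X-Y|(|X|+|Y|)$. Also $P_t$ contracts the norm $\mathbb E|\cdot|_{\rm tr}$. With (8), this gives $\mathbb E|\bar PF|_{\rm tr}\le C\varepsilon^\theta M$, and therefore
$$\mathbb E\langle F,\bar PF\rangle\le C\varepsilon^\theta M .$$
The spectral multiplier of $\bar P$ is at least $\lambda_0^2(1-e^{-\tau\ell})/(\tau\ell)\ge1/(C(1+\ell))$. Cauchy–Schwarz in the spectral measure yields
$$\|F\|^4\le C\,\mathbb E\langle F,\bar PF\rangle\,\big(\|F\|^2+\|\nabla F\|^2\big).$$
Hence $F\approx0$. ∎

**Remark.** If $M>N$, then $|JJ^\top-I|^2\ge M-N$, so $1-N/M\le C\varepsilon^\theta$. An encoder substantially wider than the world cannot pass the test.

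## C Proof of Theorem 2 (Matched Dimension)

**Step 1: The Hessian is small.** Since $J$ is square, $G=J^\top J-I$ has the same norm as $JJ^\top-I$. Thus $G\approx0$. By (9),
$$LG=(LJ)^\top J+J^\top LJ+2\sum_k\partial_kJ^\top\partial_kJ$$
is bounded in operator norm. So $\|\nabla G\|^2\le\|G\|\,\|LG\|$ gives $\nabla G\approx0$.

Let $J_j$ be the $j$-th column of $J$, and put $\Gamma_{ki,j}=\langle\partial_k\partial_if,J_j\rangle$. By (10), $\partial_kG_{ij}\approx\Gamma_{ki,j}+\Gamma_{kj,i}$. As $\Gamma$ is symmetric in its first two indices,
$$2\Gamma_{ki,j}\approx\partial_kG_{ij}+\partial_iG_{kj}-\partial_jG_{ki}\approx0 .$$
Therefore $J^\top\partial_kJ\approx0$. Now write
$$\partial_kJ=J(J^\top\partial_kJ)-(JJ^\top-I)\,\partial_kJ .$$
By (9), the squared norm of the last term, summed over $k$, is at most $C|JJ^\top-I|^2$. Hence $\nabla J\approx0$ and $\nabla^2f\approx0$.

**Step 2: The world is not much slower than the embedding.** By (4),
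$$\|Lf\|^2-\|\nabla^2f\|^2\le\beta\|\nabla f\|^2\le\tfrac32\beta N .$$
Since $Lf\approx-h$, the left side is at least $\frac34N$ when $\varepsilon_0$ is small. So $\beta\ge\frac12$, and $C_P=\chi/\beta\le2\chi$.

**Step 3: The encoder is nearly linear.** The Poincaré inequality now gives $J\approx W$, where $W=\mathbb EJ$. Both matrices are bounded in operator norm, so $WW^\top\approx I$. An orthogonal polar factor $Q$ of $W$ satisfies $|W-Q|\le|WW^\top-I|$.

The centred map $\varphi=f-Qx$ therefore has $\nabla\varphi\approx0$. A second use of the Poincaré inequality gives $\varphi\approx0$, and so $h\approx Qx=sQz$.

**Step 4: The world is nearly Gaussian.** Linear functions lie in the domain of $L$, because $\nabla V$ grows at most linearly. We have $\nabla\varphi\approx0$ and $\nabla^2\varphi\approx0$, so (4) gives $L\varphi\approx0$. Since $Lx=-\nabla V$,
$$Q\nabla V=L\varphi-Lf\approx f\approx Qx .$$
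Gross's logarithmic Sobolev inequality [17, Ch. 5] states that $\mathrm{KL}(p\,\|\,\mathcal N(0,I))\le\frac12\mathbb E|\nabla V(x)-x|^2$. The right side is at most $C\varepsilon^\theta N$. ∎

## D Proof of Theorem 3 (Proportional Width)

Since $\lambda\le\rho<1$, the left side of the theorem is at most $5$ for any $Q$. We may therefore assume $\varepsilon\le1$.

In the coordinates of App. B,
$$V=\kappa|x|^2/2,\qquad \kappa=\frac{\log\rho}{\log\lambda}\in(0,1],\qquad \nabla P_t=e^{-\kappa t}P_t\nabla .$$
The eigenvalues of $-L$ are the multiples of $\kappa$, and the eigenspace of $\kappa$ consists of the linear functions. The main task is to show that $\kappa$ is close to $1$.

In this appendix, $F\approx G$ means $\|F-G\|\le C(N/M)^q\varepsilon^\theta\sqrt M$, where the absolute constant $q$ may also change from line to line. The indices $a,b,c,d$ run to $M$, and $i,j,k,l$ run to $N$. Repeated indices of the second kind are summed.

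### D.1 Rules for Approximate Identities

A tensor field is *bounded from* a set of its indices if, as a linear map from those indices to the remaining ones, it has operator norm at most $C$ everywhere.

Replace $J$ by $e^{1-\kappa}P_1J$. Since $e^{1-\kappa}P_1\nabla f=e\nabla P_1f\approx\nabla f$, we still have $J\approx\nabla f$. The old and new fields are both bounded in operator norm, so we also still have $JJ^\top\approx I$. The new field is smooth, and it has the following property.

**(R1) Bounds.** *For each fixed $m$, the tensor $\partial_{k_1}\cdots\partial_{k_m}J^a_i$ is bounded from any set of indices that contains $i$ and not $a$.*

To see this, let $U$ be a bounded field of linear maps $E\to E'$ between Euclidean spaces. By (6), $\nabla P_{1/m}U$ is bounded as a map $E\to E'\otimes\mathbb R^N$. Transposing, it is also bounded as a map $E\otimes\mathbb R^N\to E'$. Iterate this $m$ times, and use that $\nabla^mP_1$ equals $(\nabla P_{1/m})^m$ times a factor at most $1$. Taking $a$ as the only output index also gives $|\nabla^mJ|\le C_m\sqrt M$.

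Call a smooth tensor field $F$ *tame* if $\|\nabla^mF\|\le C_m\sqrt M$ for every $m\ge0$. The field $J$ is tame. So is $f$, because a function in the eigenspace of $\ell$ has $\|\nabla^m\varphi\|^2=\ell(\ell-\kappa)\cdots(\ell-(m-1)\kappa)\|\varphi\|^2$.

By the Leibniz rule, contracting a tame field with $\nabla^mJ$ along a set of indices as in (R1) gives a tame field. In particular the derivatives
$$D_c=J^c_j\,\partial_j$$
preserve tameness.

**(R2) Differentiation.** *If $F$ is tame and $F\approx0$, then $\nabla F\approx0$, $D_cF\approx0$ and $LF\approx0$.*

This follows from $\|\nabla F\|^2\le\|F\|\,\|LF\|$ and $\|LF\|^2=\|\nabla^2F\|^2+\kappa\|\nabla F\|^2$, applied first to $F$ and then to $\nabla F$. In particular $\nabla^2J\approx\nabla^3f$ and $\nabla J\approx\nabla^2f$.

**(R3) Substitution.** *Suppose that $X\approx X'$ and $Y\approx Y'$, and that $Y$ and $X'$ are bounded from the indices being contracted. Then the contractions satisfy $X\cdot Y\approx X'\cdot Y'$.*

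Indeed, the difference is $(X-X')\cdot Y+X'\cdot(Y-Y')$.

### D.2 A Matrix Inequality

**Lemma 4.** *Let $A_1,\dots,A_N$ be antisymmetric $M\times M$ matrices with $\sum_iA_iA_i^\top\preceq I$. Put $\Phi_{abcd}=A_i^{ab}A_i^{cd}$, and let $\delta$ be the norm of the tensor $\Phi_{abcd}+\Phi_{acbd}$. Then*
$$\sum_i|A_i|^2\le\sqrt N\,\big(\delta+(4M\delta)^{1/3}\big).$$

*Proof.* Consider three self-adjoint operators on $M\times M$ matrices:
$$\Phi X=\sum_iA_i\langle A_i,X\rangle,\qquad \Theta X=\sum_iA_iXA_i^\top,\qquad \Phi_2X=\sum_{i,j}A_iA_j\langle A_iA_j,X\rangle .$$
The entries of $\Phi$ and $\Theta$ are $\Phi_{abcd}$ and $\Phi_{acbd}$. So $|\Theta|=|\Phi|$ and $|\Theta+\Phi|=\delta$. The operators $\Phi$ and $\Phi_2$ are positive semidefinite, and $\operatorname{tr}\Phi=\sum_i|A_i|^2\le M$.

Cauchy–Schwarz applied to $\langle Y,\Theta X\rangle=\sum_i\langle A_i^\top Y,XA_i^\top\rangle$ gives $|\Theta|_{\rm op}\le1$. The entries of $\Phi_2$ are a rearrangement of those of $\Theta^2$, so $|\Phi_2|\le|\Phi|$.

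By antisymmetry and cyclicity of the trace, both $\sum_k|\Theta A_k|^2$ and $\langle\Theta,\Phi_2\rangle$ equal $-\sum_{i,j,k}\operatorname{tr}(A_iA_kA_iA_jA_kA_j)$. Since $\langle\Phi,\Phi_2\rangle\ge0$,
$$\sum_k|\Theta A_k|^2\le\langle\Theta+\Phi,\Phi_2\rangle\le\delta|\Phi| .$$
Consequently
$$|\Phi|^2-\tfrac12\delta^2=-\langle\Theta,\Phi\rangle=-\sum_k\langle A_k,\Theta A_k\rangle\le(M\delta|\Phi|)^{1/2}.$$
So either $|\Phi|\le\delta$ or $|\Phi|^3\le4M\delta$. Finally, $\Phi$ has rank at most $N$, so $\operatorname{tr}\Phi\le\sqrt N|\Phi|$. ∎

### D.3 Proof

**Step 1: Bounded symmetric Hessians.** Define $N\times N$ matrices $H^a$ by $H^a_{ik}=\partial_kJ^a_i$. Then $H^a\approx\nabla^2f^a\approx H^{a\top}$. By (R1),
$$\sum_aH^aH^{a\top}\preceq C_2I,\qquad \sum_a\langle H^a,X\rangle^2\le C_2|X|^2 .$$
At each point, let $\Pi$ be the spectral projection of $\sum_aH^{a\top}H^a$ onto $[0,4C_2]$. A unit eigenvector $v$ with a larger eigenvalue has $|(H^av)_a|\ge2|(H^{a\top}v)_a|$. Hence $|(H^av)_a|\le2|((H^a-H^{a\top})v)_a|$. Summing squares over these eigenvectors gives $H^a(I-\Pi)\approx0$.

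The symmetric matrices $B^a=\frac12(H^a\Pi+\Pi H^{a\top})$ therefore satisfy
$$B^a\approx H^a,\qquad\sum_a(B^a)^2\preceq CI,\qquad\sum_a\langle B^a,X\rangle^2\le C|X|^2. \tag{11}$$
By (11), a product $B^{a_1}\cdots B^{a_m}$ of fixed length is bounded from its row index, from its column index, and from the two together. We will never differentiate $B$.

**Step 2: The level sets do not twist.** Define the tame field $A_i=(\partial_iJ)J^\top$. Its entries satisfy $A_i^{ab}\approx B^a_{il}J^b_l$. Differentiating $JJ^\top\approx I$ gives $A_i+A_i^\top\approx0$.

Let $\hat A_i^{ab}$ be the antisymmetric part of $B^a_{il}J^b_l$ in $(a,b)$. Then $\hat A\approx A$, and by (11), $\hat A$ is bounded from each one of its three indices. Moreover $D_bJ^a_i\approx\hat A_i^{ab}$, and $D_bJ^a_i$ is bounded from $i$ by (R1).

The tame field $Y^{abc}=A_i^{ab}J^c_i$ is approximately antisymmetric in $(a,b)$. It is approximately symmetric in $(b,c)$, because $B^a$ is symmetric. Alternating these two swaps three times gives $Y\approx-Y$, so $Y\approx0$. Applying $D_d$ gives
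$$0\approx(\partial_j\partial_iJ^a_l)J^b_lJ^c_iJ^d_j+(D_cJ^a_l)(D_dJ^b_l)+A_i^{ab}\,D_dJ^c_i .$$
With $\Phi_{abcd}=\hat A_i^{ab}\hat A_i^{cd}$, rule (R3) turns this into
$$\Phi_{acbd}+\Phi_{abcd}\approx-\nabla^3f^a(J^b,J^c,J^d).$$
The right side is symmetric in $(b,c,d)$. The symmetrization of the left side in $(b,c,d)$ is zero, because $\Phi$ is antisymmetric in its last two indices. Hence $\Phi_{abcd}+\Phi_{acbd}\approx0$.

Let $\delta(x)$ be the norm of this tensor. Apply Lemma 4 at each point to a fixed multiple of $\hat A$, and take expectations:
$$\|\hat A\|^2\le C\sqrt N\big(\|\delta\|+(M\|\delta\|)^{1/3}\big).$$
Since $\delta\approx0$, we conclude that $A\approx0$.

**Step 3: A Riccati equation.** Differentiating $A\approx0$ gives
$$(\partial_k\partial_iJ^a_l)J^c_l+H^a_{li}H^c_{lk}\approx0 .$$
Both the first term and $D_cH^a_{ik}$ are approximately equal to $(\partial_i\partial_k\partial_lf^a)J^c_l$, which is symmetric in $(i,k)$. Using (R3), we obtain
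$$D_cH^a\approx-H^{a\top}H^c\approx-B^aB^c,\qquad B^aB^c\approx B^cB^a. \tag{12}$$
By (11) and (12), the factors in a product of $B$'s with distinct free indices can be reordered up to $\approx$. The same holds inside the trace of a product of four of them.

The field $D_cH^a+H^{a\top}H^c$ is tame, so we may apply $D_d$ to it:
$$D_dD_cH^a\approx-(D_dH^a)^\top H^c-H^{a\top}D_dH^c\approx2B^aB^cB^d. \tag{13}$$
Rule (R3) applies here because $H^c_{lk}$ and $D_dH^c_{lk}$ are bounded from $l$.

**Step 4: The level sets do not bend.** By (R2) and Lemma 2, $LJ\approx L\nabla f\approx-(1-\kappa)J$. Applying $L$ to $JJ^\top\approx I$ therefore gives
$$\langle H^a,H^b\rangle\approx(1-\kappa)\,\delta_{ab}. \tag{14}$$
Both sides are tame. Apply $D_dD_c$:
$$0\approx\langle D_dD_cH^a,H^b\rangle+\langle D_cH^a,D_dH^b\rangle+\langle D_dH^a,D_cH^b\rangle+\langle D_dD_cH^b,H^a\rangle .$$
In each term, the second factor is bounded from its pair of matrix indices, by (R1). So we can substitute (11), (12) and (13) by (R3). After reordering, the four terms contribute $2,1,1,2$ copies of the same tensor. Hence
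$$\operatorname{tr}(B^aB^bB^cB^d)\approx0. \tag{15}$$

On $N\times N$ matrices, define the self-adjoint operators
$$\Xi X=\sum_aB^aXB^a,\qquad \Psi X=\sum_aB^a\langle B^a,X\rangle .$$
Since $\Xi=\sum_aB^a\otimes B^a$, the number $\operatorname{tr}\Xi^4$ is the squared norm of the tensor in (15). By (11), $\Psi$ has operator norm at most $C$, and its rank is at most $M$.

Put $K=\sum_a(B^a)^2$. Expanding commutators and using Hölder's inequality for Schatten norms,
$$\operatorname{tr}K^2=\operatorname{tr}(\Xi\Psi)+\tfrac12\sum_{a,b}\big|[B^a,B^b]\big|^2\le CM^{3/4}(\operatorname{tr}\Xi^4)^{1/4}+\tfrac12\sum_{a,b}\big|[B^a,B^b]\big|^2 .$$
By (12) and (15), $\mathbb E\operatorname{tr}K^2\le C(N/M)^q\varepsilon^\theta M$. Since
$$\|B\|^2=\mathbb E\operatorname{tr}K\le(N\,\mathbb E\operatorname{tr}K^2)^{1/2},$$
we get $H\approx B\approx0$. The left side of (14) is then approximately zero, so
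$$1-\kappa\le C(N/M)^q\varepsilon^\theta. \tag{16}$$

**Step 5: The spectral gap gives the linear rate.** Recall that the left side of the theorem is at most $5$. If the right side of (16) is at least $\frac14$, the theorem therefore holds with exponent $q/\theta$. So assume $\kappa>\frac34$. For the same reason we may assume that $\varepsilon$ is small enough for (7) to give $\|u\|^2\le M/2$.

The only eigenvalue in $[\frac12,\frac32]$ is now $\kappa$. Thus $f=Wz$ for a matrix $W$ with $M/2\le|W|^2\le M$. The bound on $(L+1)f$ in (7) gives $(1-\kappa)^2\le C\varepsilon$.

Since $\rho=\lambda^\kappa$, concavity shows that $(1-\rho)/(1-\lambda)$ and $\zeta=(1-\rho^2)/(1-\lambda^2)$ both lie in $[\kappa,1]$. This bounds the second term of the theorem by $C\varepsilon$.

The functions $f$ and $u$ lie in orthogonal spectral subspaces, so
$$\frac{\mathbb E\Sigma[h]}{1-\lambda^2}=\zeta WW^\top+\frac{\mathbb E\Sigma[u]}{1-\lambda^2}.$$
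Let $\sigma_j$ and $\sigma_j'$ be the ordered eigenvalues of the left side and of $\zeta WW^\top$. Then $0\le\sigma'_j\le\sigma_j$. By (7), $\sum_j(\sigma_j-\sigma'_j)\le C\varepsilon M$. By Lemma 1 and Jensen's inequality, $\sum_j(\sigma_j-1)^2\le2\varepsilon M$.

For a polar factor $Q$ of $W$ with $QQ^\top=I_M$, it follows that
$$|\sqrt\zeta\,W-Q|^2=\sum_j\Big(\sqrt{\sigma'_j}-1\Big)^2\le2\sum_j(\sigma_j-\sigma'_j)+2\sum_j(\sigma_j-1)^2\le C\varepsilon M .$$
Also $|W-\sqrt\zeta\,W|^2\le(1-\kappa)^2M$. Therefore
$$\mathbb E|h(z)-Qz|^2=|W-Q|^2+\|u\|^2\le C\varepsilon M .\qquad∎$$

## E Proof of Theorem 4 and the Examples

### E.1 Proof of Theorem 4

**(a)** Let $k=\lfloor N/M\rfloor\ge N/(2M)$. Choose disjoint blocks $z^{(1)},\dots,z^{(M)}$ of $k$ coordinates each, and put
$$h_a(z)=\frac{|z^{(a)}|^2-k}{\sqrt{2k}} .$$
This encoder is even and has identity covariance. It satisfies $Th=\rho^2h$, so $\lambda=\lambda_*$ and $\varepsilon_1=0$. The matrix $\Sigma$ is diagonal, with
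$$\Sigma_{aa}=(1-\lambda)^2+2\lambda(1-\lambda)|z^{(a)}|^2/k .$$
Each diagonal entry has mean $1-\lambda^2$ and variance $8\lambda^2(1-\lambda)^2/k$. By (2),
$$\varepsilon_2=\frac{8\lambda^2}{k(1+\lambda)^2}\le\frac2k\le\frac{4M}N .$$

**(b)** Compose each $h_a$ with the increasing map that makes it standard Gaussian. The resulting encoder $\tilde h$ is even and has law $\mathcal N(0,I_M)$. The $L^4$ distance between $h_a$ and $\tilde h_a$ is the $W_4$ distance between their laws. It tends to zero as $k\to\infty$, by the central limit theorem and convergence of fourth moments.

The $M$ output processes are independent and identically distributed. So $\lambda$, $\varepsilon_1$ and $\varepsilon_2$ do not depend on $M$, and they are continuous functions of joint moments of order at most four of a single output process. Hence $\lambda\to\lambda_*$ and $\varepsilon\to0$ for $\tilde h$.

Finally, the multivariate central limit theorem shows that each output process converges in finite-dimensional distributions to a centred Gaussian process with covariance $\lambda_*^{|i-j|}$ between frames $i$ and $j$. ∎

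### E.2 The Remaining Examples

**Lipschitz perturbations.** Let $u=h-Qz$ be $\eta$-Lipschitz, with $\eta\le1$. The Gaussian Poincaré inequality gives $\|u\|\le\eta\sqrt M$. Since $(T-\rho)h=(T-\rho)u$, we get $0\le\rho-\lambda\le\eta$ and $\|Th-\lambda h\|\le\eta\sqrt M$. Thus $\varepsilon_1\le\eta^2/(1-\rho)^2$.

Write $z_{\pm1}=\rho z_0+\sqrt{1-\rho^2}\,\xi_\pm$. Then $r_\pm-\sqrt{1-\rho^2}\,Q\xi_\pm$ is a centred $3\eta$-Lipschitz function of the standard Gaussian vector $(z_0,\xi_+,\xi_-)$. By the Poincaré inequality again, $S-(1-\rho^2)\langle Q\xi_+,Q\xi_-\rangle$ has variance $O(\eta^2M)$. So $\varepsilon_2\le O_\rho(\eta)$.

**Quadratic perturbations.** The coordinates are independent. In each of them, $\mu$ and $\Sigma/(1-\lambda^2)-1$ are $O_\rho(\eta)$ in $L^4$. Together with $\mathbb E\operatorname{tr}\Sigma\le(1-\lambda^2)M$, formula (2) gives $\varepsilon=O_\rho(\eta^2)$. The quadratic part is orthogonal to all linear maps, so the error per coordinate is at least $\eta^2$.

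**Cosines.** Take $\rho=\lambda^{1/R^2}$. Centring and normalizing the encoder has no effect in the limit $R\to\infty$. Applying (3) at frequencies $R$ and $2R$ shows that $\mu\to0$ and
$$\Sigma_{aa}-(1-\lambda^2)\big(1-\lambda^2\cos(2Rz_a)\big)\to0$$
in $L^4$. By (2), $\varepsilon_1\to0$ and $\varepsilon_2\to\lambda^4/2$. The encoder is even, so its error per coordinate is $2$.
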